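\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{Near-Optimal Sequential Mechanisms with Finitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers one item per period to a buyer who learns his values one at a time. The values are independent and have finite means. The mechanism must be incentive compatible and leave the buyer non-negative utility in every period. Ashlagi, Daskalakis and Haghpanah characterized the optimal mechanism through a real-valued state variable. We show that $N$ states suffice to earn a $1-O(\log N/N)$ fraction of the optimal revenue, whatever the horizon and the distributions, and that this rate is the best possible in the worst case. The state is public and is updated by lottery, and the rules may depend on the date. For $m$ independent bidders, with Bayesian incentives and public reports, we show that $O(m\log(m/\eps))$ bits of state give a $1-\eps$ fraction of the optimal revenue, and that $\Omega(m\log(1/\eps))$ bits can be necessary for small $\eps$.
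\end{abstract}

\section{Introduction}

How much must a seller remember about a repeat customer? Think of a courier who serves the same shop every day. The shop learns each morning what that day's delivery is worth, and it will never pay more than this amount. The courier could post the monopoly price daily and remember nothing. She can do much better by keeping an account.

\begin{example}\label{ex:coin}
On each of $k$ days the value is $1$ or $2$ with equal probability, so posted prices earn $k$. Suppose instead that the courier opens an account with balance $k^{3/4}$. Each day she delivers, charges the reported value $v$, and adds $v-3/2$ to the account. She refunds the balance and ends the service after day $k$, or earlier if the balance drops below $3/2$. The shop gains nothing by lying and never has negative utility. By Kolmogorov's inequality the service ends early with probability $o(1)$, so the revenue is $(3/2-o(1))k$.
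\end{example}

Ashlagi, Daskalakis and Haghpanah \cite{ADH} proved that an account is all the seller needs. With independent values, an optimal mechanism keeps one real number, the utility it has promised to the buyer. A real number, however, can hold any amount of information. In Example~\ref{ex:coin} the number of possible balances grows with $k$. If the account is rounded to a grid, an error is made every day, and the usual remedy is a grid that grows with the horizon. Could the courier instead sort her customers into a fixed number of tiers, as loyalty programs do, and lose little however long the relationship lasts?

\paragraph{Results.}
We work in the model of \cite{ADH}, with independent non-negative values of finite mean. An $N$-state mechanism remembers only which of $N$ states it is in. The state is public, its updates may be random, and the rules may depend on the date.

For one bidder we determine the worst-case cost of this restriction up to a constant factor:
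\[
\sup_{\text{horizons and distributions}}\left(1-\frac{\text{best revenue with $N$ states}}{\text{optimal revenue}}\right)=\Theta\!\left(\frac{\log N}{N}\right).
\]
The upper bound is Theorem~\ref{thm:single}. It is a finite form of the characterization in \cite{ADH}. Each state allocates by solving one of their static tradeoff problems, under a slightly changed terminal condition, but only $O(\eps^{-1}\log(1/\eps))$ of these problems are used per period for a $1-\eps$ fraction of the optimum. The incentive and participation constraints hold exactly, and the values need not be bounded, regular or identically distributed. The lower bound, Theorem~\ref{thm:lower}, already holds for Example~\ref{ex:coin} with a long horizon.

For $m$ bidders, with Bayesian incentives and public reports, $(m/\eps)^{O(m)}$ states suffice, again for all horizons and distributions (Theorem~\ref{thm:multi}). For small $\eps$, some instances require $(1/\eps)^{\Omega(m)}$ states (Theorem~\ref{thm:lowermulti}). When also $\eps\le 1/m$, the memory needed is therefore $\Theta(m\log(1/\eps))$ bits.

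Random updates cannot be avoided. Without them, no fixed number of states guarantees a constant fraction of the optimum, even for one bidder and two periods (Section~\ref{sec:det}). Our bounds count the information carried between periods. We make no claim about running time.

\paragraph{Our Approach.}
Replacing a promise by a lottery over two nearby promises preserves incentives. It costs revenue because the continuation value is concave. To free the total cost from the horizon, we charge it to the random movement of the account. A two-state mechanism shows that this movement, suitably truncated, totals at most a constant times the optimal revenue (Lemma~\ref{lem:budget}).

For one bidder we place \emph{anchor} states where the slope of the continuation value crosses a geometric sequence of levels. Rounding to anchors is cheap, except that an anchor can move a long way in one period while much of the probability sits on it. We let that probability stay behind in a \emph{satellite} state. Satellites with large weight are few, and a potential function pays for consolidating the others. For several bidders we absorb small reports in coarse counters. Large reports are rare, and after each one the mechanism can afford to wait for the next of a bounded number of checkpoints.

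The single-bidder lower bound follows the average promise made to the worst-off $q$ fraction of buyers. This average falls whenever the quantile $q$ lies inside a state that serves low values, and $N$ states cannot keep all quantiles near a boundary.

\paragraph{Related Work.}
Papadimitriou et al.\ \cite{PPPR} showed that history can raise revenue by an unbounded factor under ex-post participation. The closest work to ours is \cite{ADH} and the independent work on bank account mechanisms by Mirrokni et al.\ \cite{MPTZ16}. Both use a real-valued state, and both discretize it to get approximation schemes. The scheme in \cite{ADH} uses order $k^2\bar v/\eps$ linear pieces per period for additive error $\eps$, where $\bar v$ is the largest value. A later scheme for a constant number of bidders, under a stronger incentive requirement, uses a number of pieces polynomial in the input size \cite{MPTZ19}. The promise grids used for general principal-agent problems also grow with the horizon \cite{GMMR,BBCMG}. We know of no earlier bound for near-optimal revenue in this model that is independent of the horizon and the distributions, and of no matching lower bound.

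Other papers simplify the mechanism in other ways. They cap the size of the balance under interim participation \cite{MPTZ16b}, forgo knowledge of future distributions \cite{MPTZ20}, or approach full surplus over a long stationary horizon \cite{BMP}, in the spirit of Example~\ref{ex:coin}.

Several of our tools are classical. Promised utility as a state goes back to \cite{SS}, and lotteries over a grid of promises to \cite{PT}. Approximating a value set by its support points in fixed directions appears in \cite{JYC}, and our counters are Markov chain approximations in the style of \cite{KD}. Our two-state mechanism adapts the report-independent allocations of \cite{PPPR,ADH}. The rate $\eps^{-1}\log(1/\eps)$ also arises in Hellman and Cover's theory of testing with finite memory \cite{HC}, which concerns time-invariant automata without incentives.

\section{Preliminaries}

One item is sold in each of $k$ periods to $m$ risk-neutral bidders. Bidder $\kappa$ learns his value $v_i^\kappa\ge0$ at the start of period $i$. All values are independent, with known distributions and finite means. We omit $\kappa$ when $m=1$, and write $|c|$ for the sum of the coordinates of a vector $c$.

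A mechanism maps the public history and the current reports to allocation probabilities $x^\kappa$, with $|x|\le1$, and payments $p^\kappa\in\R$. The history contains all past reports and may contain outcomes of lotteries. Expected utilities are assumed finite. As in \cite{ADH}, we impose two conditions after every history.
\begin{itemize}
\item \emph{Periodic incentive compatibility.} For each bidder and each current value $t\ge0$, reporting $t$ maximizes his expected current and future utility. The expectation is over the others' current values and over the future, with all other reports truthful.
\item \emph{Ex-post individual rationality.} For every profile of reports, $v_i^\kappa x^\kappa-p^\kappa\ge0$.
\end{itemize}
Let $\OPT$ be the supremum of the expected revenue. Public lotteries do not raise it, since averaging over them preserves both conditions.

\begin{definition}
An \emph{$N$-state mechanism} is a mechanism as above with one initial state and at most $N$ public states in each period. The allocation, the payments and the distribution of the next state depend only on the period, the current state and the current reports.
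\end{definition}

We write
\[
\mu_i^\kappa=\E[v_i^\kappa],\qquad W_i^\kappa=\sum_{l\ge i}\mu_l^\kappa,\qquad r_i^\kappa=\sup_{t\ge0}\,t\Pr[v_i^\kappa\ge t],\qquad Q_i=\prod_\kappa[0,W_i^\kappa].
\]
A non-decreasing function $x:[0,\infty)\to[0,1]$ is a mixture of threshold rules. Hence, with $w(t)=\int_0^tx$,
\begin{equation}\label{eq:static}
\E[v_i^\kappa x(v_i^\kappa)-w(v_i^\kappa)]\le r_i^\kappa .
\end{equation}

\subsection{The Recursion in Promised Utility}

This subsection restates the recursion of \cite{ADH,MPTZ16} in the form we need. In the multi-bidder recursion of \cite{ADH}, a bidder's next promise depends on the current reports only through his own. We let it depend on all of them, so we include proofs.

\begin{definition}
A \emph{stage rule} for period $i$ and promise $c\in\R_+^m$ consists of an allocation $x(v)$ and a possibly random next promise $c'(v)\in\R_+^m$. Each interim allocation $x^\kappa(t)=\E[x^\kappa(v)\mid v^\kappa=t]$ must be non-decreasing. With $w^\kappa(t)=\int_0^tx^\kappa$, we also require
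\begin{equation}\label{eq:promise}
\E[c'^\kappa\mid v^\kappa=t]\ \le\ u^\kappa(t):=c^\kappa+w^\kappa(t)-\E[w^\kappa(v^\kappa)]\qquad\text{for all }t\ge0.
\end{equation}
The rule charges $p^\kappa=v^\kappa x^\kappa(v)-\big(u^\kappa(v^\kappa)-\E[c'^\kappa\mid v^\kappa]\big)$.
\end{definition}

Any slack in \eqref{eq:promise} is thus returned as a rebate, and $\E[p^\kappa]=\E[v^\kappa x^\kappa]-c^\kappa+\E[c'^\kappa]$.

\begin{lemma}\label{lem:promise}
Suppose every state carries a promise and runs a stage rule whose next promise is that of the next state, and all promises after period $k$ are zero. Then the mechanism is periodic incentive compatible and ex-post individually rational. Its revenue is its expected surplus minus $|c_1|$, where $c_1$ is the initial promise. Conversely, in any mechanism satisfying the two conditions, the allocations and continuation utilities form stage rules.
\end{lemma}
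\begin{proof}
The stage utility is the rebate, which is non-negative. Assume by backward induction that next period's promises are the continuation utilities. Type $t$ reporting $t'$ then gets $(t-t')x^\kappa(t')+u^\kappa(t')$, which is at most $u^\kappa(t)$ because $x^\kappa$ is monotone. Also $\E[u^\kappa]=c^\kappa$, which completes the induction. For the converse, Myerson's lemma \cite{M} says that the interim allocation is monotone and that total interim utility is a constant plus $w^\kappa$. Individual rationality then gives \eqref{eq:promise} and $c'\ge0$.
\end{proof}

Set $g_{k+1}=0$ and, taking the supremum over stage rules for $(i,c)$, define
\[
g_i(c)=\sup\E[v_i\cdot x+g_{i+1}(c')],\qquad R_i(c)=g_i(c)-|c|,\qquad V=\sup_cR_1(c).
\]
Equivalently, $R_i(c)=\sup\E[\,|p|+R_{i+1}(c')]$.

\begin{lemma}\label{lem:g}
Each $g_i$ is concave and non-decreasing, $R_i\le V$, and $\OPT\le V$. Moreover $g_i(c)=g_i(c\wedge W_i)$, where the minimum is coordinatewise, and the supremum defining $g_i$ can be restricted to $c'\in Q_{i+1}$.
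\end{lemma}
\begin{proof}
Averages of stage rules are stage rules, and raising $c$ relaxes \eqref{eq:promise}. This gives concavity and monotonicity by induction. The rule $x=0$, $c'=c$ shows $g_i\ge g_{i+1}$, so $R_i\le V$. By Lemma~\ref{lem:promise} and induction, the future surplus of a mechanism with continuation utilities $c$ is at most $g_i(c)$, so $\OPT\le V$. Finally, by induction we can replace $c'$ by $c'\wedge W_{i+1}$ at no loss. If $c^\kappa>W_i^\kappa$, we can then lower $c^\kappa$ to $W_i^\kappa$, since afterwards $u^\kappa\ge W_i^\kappa-\mu_i^\kappa=W_{i+1}^\kappa$.
\end{proof}

\section{Near-Optimal Mechanisms with Few States}

We prove our guarantees against $V$. If $V=0$ there is nothing to prove, so throughout this section we scale the values to have $V=1$. The following quantity measures how far a report can usefully move the account:
\[
a_i^\kappa=\E[\min(v_i^\kappa,\,W_{i+1}^\kappa+1)].
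\]
The total surplus can be arbitrarily larger than $V$, but the sum of these quantities cannot.

\begin{lemma}\label{lem:budget}
For every bidder, $\sum_ir_i^\kappa\le1$ and $\sum_ia_i^\kappa\le11$.
\end{lemma}
\begin{proof}
Sell only to this bidder and drop $\kappa$. Posted prices give the first bound. For the second, let $T_i=\E[\min(v_i,W_{i+1})]$ and consider two states. The \emph{rich} state has promise $W_i$, gives the item away, and is never left. The \emph{poor} state has promise $W_i/2$ and allocates with probability $1/2$. After report $t$ it becomes rich with probability $\min(t/W_{i+1},1)$, where all such ratios are read as $0$ if $W_{i+1}=0$. Both are stage rules, and the poor state charges $\min(t,W_{i+1})/2$. The revenue $P_i$ from the poor state onward satisfies
\[
P_i=T_i/2+(1-T_i/W_{i+1})P_{i+1}.
\]
Since $\sum_{l>i}T_l\le W_{i+1}$, induction gives $P_i\ge\frac14\sum_{l\ge i}T_l$. Hence $\sum_iT_i\le4$.

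Let $i^*$ be the first period with $W_{i^*+1}<1$. Then $a_i\le2T_i$ for $i<i^*$, while $a_{i^*}\le2$ and $\sum_{i>i^*}a_i\le W_{i^*+1}<1$.
\end{proof}

\subsection{The Single-Bidder Mechanism}

Let $m=1$. Fix $\eps=\ln2/(n+\frac12)\le1/6$ with $n$ an integer. We first change the terminal condition so that the seller wants to keep a small reserve in the account.

\begin{definition}[Penalized Tradeoff Functions]
For $c\ge0$ let $h_{k+1}(c)=-2(1-c/\eps)^+$ and
\[
h_i(c)=\max\big\{\E[v_ix(v_i)+h_{i+1}(b+w(v_i))]\ :\ b=c-\E[w(v_i)]\ge0\big\},
\]
where $x:[0,\infty)\to[0,1]$ is non-decreasing and $w(t)=\int_0^tx$. For each $(i,c)$ fix a maximizer $x_c$, with integral $w_c$ and \emph{base} $b_i(c)$.
\end{definition}

By induction, Helly's selection theorem and dominated convergence, the maximum is attained and $h_i$ is upper semicontinuous. As in Lemma~\ref{lem:g}, $h_i$ is concave and non-decreasing, and $h_i\ge h_{i+1}$. In particular it is continuous. By Jensen's inequality the functions $g_i$ obey the same recursion. Comparing terminal conditions and using $\E[b+w]=c$, we get
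\begin{equation}\label{eq:h}
g_i(c)\le h_i(c+\eps),\qquad -2\le h_i(c)\le g_i(c)-2(1-c/\eps),\qquad h_i(c)\le g_i(c)\le1+c .
\end{equation}
The rich state shows that $g_i(W_i)=W_i$. So $h_i$ equals its maximum $W_i$ on $[W_i+\eps,\infty)$.

\begin{definition}[Anchors and Cells]
Let $J=\lceil\eps^{-1}\ln(4/\eps+3)\rceil$ and $\lambda_j=e^{\eps j}-1$ for $0\le j\le J$. The \emph{anchor} $z_{i,j}$ is the smallest maximizer of $h_i(c)-\lambda_jc$, so that $z_{i,J}\le\dots\le z_{i,0}\le W_i+\eps$. For $j<J$, \emph{cell} $j$ of period $i$ is the possibly empty interval $(z_{i,j+1},z_{i,j}]$. Define $\Omega_i(c)$ to be $e^{\eps j}$ on cell $j$, to be $e^{\eps J}$ on $[0,z_{i,J}]$, and to be $1$ to the right of $z_{i,0}$.
\end{definition}

The function $\Omega_i$ is non-increasing, and $h_i'\ge\Omega_i-1$ almost everywhere. Inside cell $j$ the slopes of $h_i$ lie in $[\lambda_j,\lambda_{j+1}]$, an interval of length at most $2\eps e^{\eps j}$. To \emph{split} a point $y$ onto $y^-<y<y^+$ is to replace it by the lottery on $\{y^-,y^+\}$ with mean $y$. If all three points lie in the closure of one cell, splitting lowers the expectation of $h_i$ by at most
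\begin{equation}\label{eq:split}
2\eps\,\Omega_i(y)\,\frac{(y-y^-)(y^+-y)}{y^+-y^-}\ \le\ 2\eps\,\Omega_i(y)\,(y-y^-).
\end{equation}

The penalty makes it harmless to stop trading to the left of the cells:
\begin{equation}\label{eq:stop}
h_i(c)\le0\qquad\text{for }c\le z_{i,J}.
\end{equation}
Indeed, $\lambda_J\ge4/\eps+2$, so for such $c$ the bounds \eqref{eq:h} give $-2+\lambda_Jc\le h_i(c)\le-1+\lambda_Jc/2$. Thus $\lambda_Jc\le2$, and \eqref{eq:stop} follows.

The next lemma says that a base never overtakes an anchor, and it limits how far a base falls behind.

\begin{lemma}\label{lem:drift}
There are numbers $\Delta_{i,j}\ge0$, for $i\le k$ and $j<J$, with $\sum_{i,j}\Delta_{i,j}=O(J)$, such that for all $c\le z_{i,j}$,
\[
0\ \le\ z_{i+1,j}-b_i(c)\ \le\ z_{i,j}-c+\Delta_{i,j}.
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_j$ and $b=b_i(c)$. Suppose $t=b-z_{i+1,j}>0$. Lowering the base by $t$ gives a feasible solution for $c-t$ and loses at most $\lambda t$. But $h_i(c)-h_i(c-t)>\lambda t$, because $c\le z_{i,j}$. This contradiction proves the first inequality.

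Let $\xi_i=\sup\{c-b_i(c):c\le z_{i,j}\}$ and $\Delta_{i,j}=\xi_i+z_{i+1,j}-z_{i,j}$. The second inequality is then immediate, and the first one at $c=z_{i,j}$ gives $\Delta_{i,j}\ge0$. Since $z_{k+1,j}\le\eps$,
\[
\sum_i\Delta_{i,j}\le\sum_i\xi_i+\eps-z_{1,j}.
\]

Suppose $\lambda<1$. As $\xi_i\le\mu_i$, the sum is at most $D=W_1+\eps-z_{1,j}$. We have
\[
W_1=h_1(W_1+\eps)\le h_1(z_{1,j})+\lambda D\le1+z_{1,j}+\lambda D,
\]
so $D\le2/(1-\lambda)$.

Suppose $\lambda>1$. Take $c\le z_{i,j}$ and let $\xi=c-b=\E[w_c]$. We use Jensen's inequality, then $w_c(t)\le t$ and the fact that $h_{i+1}$ is constant beyond $W_{i+1}+1$, and finally \eqref{eq:static}:
\[
h_i(b+a_i)\ge h_{i+1}(b+a_i)\ge\E[h_{i+1}(b+w_c)]=h_i(c)-\E[v_ix_c]\ge h_i(c)-r_i-\xi .
\]
If $\xi>a_i$, then also $h_i(c)-h_i(b+a_i)\ge\lambda(\xi-a_i)$. In either case $\xi\le(r_i+\lambda a_i)/(\lambda-1)$. Lemma~\ref{lem:budget} now gives $\sum_i\Delta_{i,j}\le12\lambda/(\lambda-1)$.

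In both cases $\sum_i\Delta_{i,j}\le12(1+1/|\lambda_j-1|)$. By the choice of $\eps$ we have $|\lambda_j-1|\ge\eps|j-n-\frac12|$. The sum over $j$ is therefore $O(J+\eps^{-1}\log J)=O(J)$.
\end{proof}

We build the states forward in time, keeping track of their probabilities under truthful reporting.

\begin{definition}[Configurations]
A \emph{configuration} for period $i$ is a finite set of \emph{positions} in $(z_{i,J},z_{i,0}]$, including all anchors in that interval, with masses $\pi(c)\ge0$ of total at most $1$. Positions other than anchors are \emph{satellites}. The \emph{weight} of $c$ is $\omega(c)=\pi(c)\Omega_i(c)$, and $c$ is \emph{light} if $\omega(c)<1/J$. Let $d(c)$ be the distance from $c$ to the right end of its cell, and put
\[
H(\pi)=\sum_c\pi(c)h_i(c),\qquad\Psi(\pi)=\sum_c\big(1/J-\omega(c)\big)^+d(c).
\]
The configuration is \emph{admissible} if its satellites have total weight at most $3$ and each cell contains at most one light satellite.
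\end{definition}

An admissible configuration has at most $J$ anchors, $J$ light satellites and $3J$ other satellites. The mass missing from it sits in a \emph{stop} state that never trades again.

\begin{lemma}\label{lem:step}
Let $\pi$ be admissible for period $i$. There are a shift $\sigma\ge0$, an admissible $\pi'$ for period $i+1$, and, for each position $c$ of $\pi$ and each report $t\ge0$, a lottery over the positions of $\pi'$ and the stop state. These lotteries carry $\pi$ to $\pi'$ when $t$ is distributed as $v_i$. Counting the stop state as $0$, each has mean at most $b_i(c)+w_c(t)+\sigma$. Moreover,
\begin{equation}\label{eq:step}
\sum_c\pi(c)\E[v_ix_c(v_i)]+H(\pi')-2\eps\Psi(\pi')\ \ge\ H(\pi)-2\eps\Psi(\pi)+\sigma-\eps\Big(16a_i+\frac4J\sum_j\Delta_{i,j}+\frac2k\Big).
\end{equation}
\end{lemma}
\begin{proof}
Start by sending $(c,t)$ to the point $b_i(c)+w_c(t)$. The expected surplus plus the expectation of $h_{i+1}$ is then exactly $H(\pi)$. We change the destinations in four steps and track the effect on the expectation of $h_{i+1}$. Unless we say otherwise, anchors and cells are those of period $i+1$.

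\emph{Step 1: shift.} The function
\[
Z(s)=\sum_c\pi(c)\,\E[\Omega_{i+1}(b_i(c)+w_c(v_i)+s)]
\]
is non-increasing and is eventually at most $1$. Let $s^*=\inf\{s\ge0:Z(s)\le3\}$ and $\sigma=s^*+\eps/k$, so that $Z(\sigma)\le3$. Add $\sigma$ to every destination. This gains at least $\int_0^{s^*}(Z(s)-1)\,ds\ge2\sigma-2\eps/k$.

\emph{Step 2: round.} Let $q_c=b_i(c)+\sigma$, so that the destination is $y=q_c+w_c(t)$. If $y\le z_{i+1,J}$, stop. Otherwise, if $y\ge z_{i+1,0}$, go to $z_{i+1,0}$. Neither move loses anything, by \eqref{eq:stop} and the definition of $z_{i+1,0}$. In the remaining case, split $y$ onto its two neighbors in the set consisting of the anchors and $q_c$, leaving it in place if it belongs to that set. The left neighbor is within $\min(t,W_{i+1}+1)$ of $y$. This bound is non-decreasing in $t$, while $\Omega_{i+1}(y)$ is non-increasing in $t$. By \eqref{eq:split} and Chebyshev's association inequality, the total loss is at most $2\eps a_iZ(\sigma)\le6\eps a_i$.

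If $q_c$ is interior to a cell, it becomes a satellite, which we call the \emph{child} of $c$. It receives mass only from destinations in its own cell, so the children have total weight at most $Z(\sigma)\le3$.

\emph{Step 3: remove children that crossed an anchor.} If $[b_i(c),q_c]$ contains an anchor, split the child of $c$ onto the two ends of its cell. The left end is within $\sigma$ of it, so the total loss is at most $6\eps\sigma\le\sigma$.

Consider a surviving child, with weight $\omega'$ and distance $d'$ to the right end of its cell. Let its parent $c$ lie in cell $j$ of period $i$. By Lemma~\ref{lem:drift}, $b_i(c)\le z_{i+1,j}$, and since the child survived, $q_c<z_{i+1,j}$. Therefore
\[
\Omega_{i+1}(q_c)\ge\Omega_i(c)\qquad\text{and}\qquad d'\le d(c)+\Delta_{i,j}.
\]
The child's mass is $\pi(c)\E[(1-w_c(v_i)/d')^+]$, which is at least $\pi(c)(1-a_i/d')^+$ because $d'\le W_{i+1}+1$. Hence $\omega'\ge\min(\omega(c),1/J)-a_i/(Jd')$, and
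\[
(1/J-\omega')^+d'\ \le\ (1/J-\omega(c))^+\big(d(c)+\Delta_{i,j}\big)+a_i/J .
\]
There are at most $5J$ parents. Each cell of period $i$ has at most two light ones, namely its anchor and one satellite. So at this point the potential $\Psi$ of the new positions is at most
\begin{equation}\label{eq:psi}
\Psi(\pi)+5a_i+\frac2J\sum_j\Delta_{i,j}.
\end{equation}

\emph{Step 4: consolidate.} Satellites at the same position are always merged, which does not raise $\Psi$. Suppose a cell with right end $z$ contains light satellites $q<q'$. Split $q'$ onto $q$ and $q''$, where $q''\in(q',z]$ is the least point for which the weight of $q$ reaches $1/J$. If there is no such point, take $q''=z$. The weight moved to $q$ is
\[
\eta=\omega(q')\,\frac{q''-q'}{q''-q},
\]
so by \eqref{eq:split} the loss is at most $2\eps\eta(q'-q)$. The term of $q$ in $\Psi$ falls by $\eta(z-q)$. The term of $q''$ exceeds the old term of $q'$ by at most $\eta(z-q')$. Thus $\Psi$ falls by at least $\eta(q'-q)$, and the loss is at most $2\eps$ times the fall in $\Psi$. The number of light satellites drops, and the total weight of satellites does not rise. Repeat until no cell has two light satellites.

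Finally, stop all mass at $z_{i+1,J}$, which is free by \eqref{eq:stop}. The resulting $\pi'$ is admissible. No operation after Step~1 raised the mean destination of any pair $(c,t)$. Step~4 loses at most $2\eps$ times the difference between \eqref{eq:psi} and $\Psi(\pi')$. Adding up the gains and losses gives \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:single}
There is an absolute constant $C$ with the following property. For one bidder with independent non-negative values of finite mean, every horizon $k$ and every $N\ge2$, some $N$-state mechanism earns at least $(1-C\ln N/N)\OPT$.
\end{theorem}
\begin{proof}
Let $c_1$ maximize $h_1(c)-c$. By \eqref{eq:h}, $h_1(c_1)-c_1\ge1-\eps$, and by \eqref{eq:stop}, $c_1\in(z_{1,J},z_{1,0}]$. Put mass $1$ on $c_1$. If $c_1$ is a satellite, its weight is at most $e^\eps\cdot2\le3$, since its cell has slope $1$ in its range $[\lambda_j,\lambda_{j+1}]$. So this configuration is admissible, and it has $\Psi=0$. Apply Lemma~\ref{lem:step} for $i=1,\dots,k$, obtaining shifts $\sigma_i$.

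At position $c$ in period $i$, the mechanism allocates by $x_c$, carries the promise $c+\sum_{l\ge i}\sigma_l$, and draws its next state from the lottery of the lemma. The stop state has promise $0$, as do all states after period $k$. The bound on the means of the lotteries gives \eqref{eq:promise}, so Lemma~\ref{lem:promise} applies.

Sum \eqref{eq:step} over $i$, using Lemmas~\ref{lem:budget} and~\ref{lem:drift} and the fact that $H\le0\le\Psi$ in period $k+1$. The expected surplus is at least $h_1(c_1)+\sum_i\sigma_i-O(\eps)$. The initial promise is $c_1+\sum_i\sigma_i$, so the revenue is $1-O(\eps)$.

The mechanism has at most $5J+1=O(\eps^{-1}\log(1/\eps))$ states. For large $N$, take the smallest permitted $\eps$ with $5J+1\le N$, which is $O(\log N/N)$. For bounded $N$ the claim is trivial when $C$ is large.
\end{proof}

\subsection{Several Bidders}

With several bidders the promise is a vector, and the slopes of $g_i$ no longer order the states. We use a different construction. To lighten the notation we treat the suprema defining $R_i$ and $V$ as attained. In general, one uses rules within $\zeta$ of the supremum at a total cost of $O(k\zeta)$, and $\zeta>0$ is arbitrary.

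Let $\ell_i=\sum_\kappa(r_i^\kappa+a_i^\kappa)$, so that $\sum_i\ell_i\le12m$. We first describe a way of honoring promises that needs little memory. The \emph{pass auction} for a set $S$ of bidders gives the item to a highest bidder in $S$. It lowers the promise of each $\kappa\in S$ by $\mu_i^\kappa$ and leaves the other promises unchanged. Since $\E[w^\kappa]\le\mu_i^\kappa$, this is a stage rule whenever the new promises are non-negative.

\begin{lemma}\label{lem:pass}
A pass auction in period $i$ has expected revenue at least $-(m-1)\ell_i$. Pass auctions in all the remaining periods together have expected revenue at least $-m$. Consequently $-m\le R_i\le1$ on $Q_i$.
\end{lemma}
\begin{proof}
Let $y_i$ be the expected second-highest value in period $i$, or $0$ if $m=1$. The expected revenue is $\E[\max_{\kappa\in S}v_i^\kappa]-\sum_{\kappa\in S}\mu_i^\kappa\ge-(m-1)y_i$. Now $y_i$ is the revenue of a second-price auction, so $y_i\le\sum_\kappa r_i^\kappa$ and $\sum_iy_i\le V=1$. This proves the first two claims and shows that $R_i\ge-m$ at the vertices of $Q_i$. Concavity extends the bound to all of $Q_i$.
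\end{proof}

The next lemma bounds the cost of skipping a stretch of periods.

\begin{lemma}\label{lem:wait}
Let $i\le e\le k+1$, $c\in Q_i$ and $M=W_i-W_e$. There is $\bar c\in Q_e$ with $D=c-\bar c\ge0$ and
\[
R_e(\bar c)-\sum_\kappa(D^\kappa-M^\kappa)^+\ \ge\ R_i(c)-\sum_{i\le l<e}\ell_l .
\]
\end{lemma}
\begin{proof}
Put $c_i=c$. Given $c_l$, take an optimal rule with $c'\in Q_{l+1}$ and payments $p_l$, and put $c_{l+1}=\E[c']\le c_l$. Let $\bar c=c_e$. By concavity, $R_i(c)\le\sum_l\E|p_l|+R_e(\bar c)$.

The interim payment of type $t$ of bidder $\kappa$ is
\begin{equation}\label{eq:pay}
\big(tx^\kappa(t)-w^\kappa(t)\big)+\big(\E[c'^\kappa\mid v^\kappa=t]-u^\kappa(0)\big).
\end{equation}
The second term is at most $\min(t,W_{l+1}^\kappa)$, by \eqref{eq:promise} and $u^\kappa(0)\ge0$. With \eqref{eq:static}, his total expected payment is therefore at most $A^\kappa=\sum_{i\le l<e}(r_l^\kappa+a_l^\kappa)$. It also equals his surplus minus $D^\kappa$, which is at most $M^\kappa-D^\kappa$. So it is at most $A^\kappa-(D^\kappa-M^\kappa)^+$. Sum over $\kappa$.\footnote{At an arbitrarily small further loss, $\bar c$ can be chosen measurably in $c$. Take it from a fixed countable set that is dense in each face of $Q_e$, using the continuity of $R_e$ on the relative interior of each face.}
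\end{proof}

Fix $\eps\le1/2$ with $1/\eps$ an integer, and set
\[
\beta=\eps/m,\qquad\tau=\eps^3/m^4,\qquad\gamma=\eps\tau/m^2.
\]

\paragraph{Blocks and checkpoints.}
Cut the horizon greedily into blocks, extending each for as long as the sum of $\ell_i$ over its periods \emph{other than the first} is at most $\gamma$. The number of blocks is $B\le12m/\gamma+1$. Let $e_j$ be the period that follows block $j$, and let $\eta=\eps/(Bm)$.

For $y\in Q_{e_j}$, the \emph{checkpoint lottery} draws $Y$ by rounding each coordinate of $(1-\eta)y+\eta W_{e_j}/2$, without bias, to an adjacent multiple of $\eta W_{e_j}^\kappa/2$. There are at most $(2/\eta+1)^m$ possible outcomes over all $y$. Each outcome lies in $(1-\eta)y+\eta Q_{e_j}$, so concavity and Lemma~\ref{lem:pass} give $R_{e_j}(Y)\ge(1-\eta)R_{e_j}(y)-\eta m$.

To finance these lotteries, define scales and offsets by $\theta_{B+1}=1$, $o_{B+1}=0$ and
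\[
\theta_j=(1-\eta)\theta_{j+1},\qquad o_j=o_{j+1}+\theta_{j+1}\eta W_{e_j}/2 .
\]
By induction $o_j\le(1-\theta_j)W_{e_j}$, and we have
\begin{equation}\label{eq:check}
\theta_{j+1}\E[Y]+o_{j+1}=\theta_jy+o_j,\qquad\theta_{j+1}R_{e_j}(Y)\ge\theta_jR_{e_j}(y)-\eta m .
\end{equation}

\paragraph{States.}
The mechanism keeps a vector of \emph{counters} $n\in\{\tau,2\tau,\dots,2\beta-\tau\}^m$, each starting at $\beta$. In period $i$ of block $j$ there are three kinds of states.
\begin{itemize}
\item A \emph{running} state records $n$ and the checkpoint outcome with which the block began. In block~1 a maximizer $c_1\in Q_1$ of $R_1$ takes the place of this outcome. The outcome and the date determine a vector $c\in Q_i$, equal to the outcome in the first period of the block. The promise is $\theta_jc+o_j+n$.
\item A \emph{waiting} state records $n$, a set $S$ and an outcome $Y$ of the next checkpoint. It runs the pass auction for $S$, and in period $e_j$ it becomes the running state $(n,Y)$. Its promise is $\theta_{j+1}Y+o_{j+1}+n$, plus $W_i^\kappa-W_{e_j}^\kappa$ for each $\kappa\in S$.
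\item A \emph{final} state records a set $S$ and runs its pass auction to the end. Its promise is $W_i^\kappa$ for $\kappa\in S$ and $0$ for the other bidders.
\end{itemize}
All promises after period $k$ are set to zero, which refunds the counters.

\paragraph{Transitions from a running state.}
Take an optimal rule $(x,c')$ for $R_i(c)$ with $c'\in Q_{i+1}$, and allocate by $\theta_jx$. Call a report \emph{small} if it is at most $\tau$. Let $\nu^\kappa$ be the law of $v_i^\kappa$ given that it is small, or the point mass at $0$ if that event has probability zero. Let $\hat c(v)$ be the expectation of $c'$ when every small coordinate of $v$ is redrawn from its $\nu^\kappa$. Put $\delta^\kappa(t)=u^\kappa(t)-\int u^\kappa\,d\nu^\kappa$ for small $t$, and $\delta^\kappa(t)=0$ otherwise. Then
\begin{equation}\label{eq:censor}
\E[\hat c^\kappa\mid v^\kappa=t]+\delta^\kappa(t)\le u^\kappa(t),\qquad\E[\hat c]=\E[c'],\qquad\E[R_{i+1}(\hat c)]\ge\E[R_{i+1}(c')].
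\end{equation}
Also $|\delta^\kappa|\le\tau$, $\E[\delta^\kappa]=0$, and the absolute value of $\delta^\kappa$ has mean at most $2\E[\min(v_i^\kappa,\tau)]\le2a_i^\kappa$.

After report $t$, counter $\kappa$ moves by $\tau$ in the direction of the sign of $\delta^\kappa(t)$, with the probability that makes its mean change $\theta_j\delta^\kappa(t)$. Then the first applicable case below is used.
\begin{enumerate}
\item Some counter has reached $0$ or $2\beta$. Go to a final state, putting each $\kappa$ in $S$ with probability $(\theta_j\hat c+o_j)^\kappa/W_{i+1}^\kappa\le1$.
\item The block ends. Draw $Y$ from the checkpoint lottery of $\hat c(v)$, and start the next block in the running state given by $Y$ and the counters.
\item All reports are small. Keep running with the vector $\hat c(v)$, which is the same for all such profiles.
\item Otherwise, apply Lemma~\ref{lem:wait} to $\hat c(v)$ and the periods $i+1\le e_j$. Draw $Y$ from the checkpoint lottery of $\bar c$. Put each $\kappa$ in $S$ with probability $\theta_j\min(1,D^\kappa/M^\kappa)$, and go to the resulting waiting state.
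\end{enumerate}
A ratio with denominator zero is read as zero.

\begin{theorem}\label{thm:multi}
For $m$ bidders with independent non-negative values of finite mean, every horizon $k$ and every $\eps\in(0,1/2]$, some mechanism with $(m/\eps)^{O(m)}$ states earns at least $(1-\eps)\OPT$.
\end{theorem}
\begin{proof}
The construction has at most $3\cdot2^m(2/\eta+1)^m(2\beta/\tau)^m=(m/\eps)^{O(m)}$ states per period.

Consider a running state, and let $n'$ denote the updated counters. By \eqref{eq:check}, given $v$ and $n'$, the next promise has mean $\theta_j\hat c(v)+o_j+n'$ less an extra rebate. This rebate is $n'$ in case~1 and in period $k$, it is $\theta_j(D-M)^+$ in case~4, and it is zero otherwise. By \eqref{eq:censor}, given $v^\kappa=t$, the next promise of bidder $\kappa$ has mean at most $\theta_ju^\kappa(t)+o_j^\kappa+n^\kappa$. This is condition \eqref{eq:promise} for the allocation $\theta_jx$ and the current promise. The other states run pass auctions, so Lemma~\ref{lem:promise} applies.

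Give a running state the \emph{book value} $\theta_jR_i(c)$, a waiting state the book value $\theta_{j+1}R_{e_j}(Y)$, and a final state the book value $0$. Before extra rebates, a running state collects $\theta_j$ times the expected payments of $(x,c')$. By \eqref{eq:censor}, these payments plus $\theta_j\E[R_{i+1}(\hat c)]$ are at least its book value. The book value starts at $\theta_1\ge1-\eps$ and ends at $0$. So the revenue is at least $1-\eps$ minus the following losses.
\begin{itemize}
\item Each of the at most $B$ checkpoint lotteries loses at most $\eta m$, by \eqref{eq:check}. The total is at most $\eps$.
\item A wait never includes the first period of a block. By Lemma~\ref{lem:wait}, entering it loses at most $\gamma$, extra rebate included. By Lemma~\ref{lem:pass}, its pass auctions lose at most $(m-1)\gamma$. The expected number of waits is at most $\sum_{i,\kappa}\Pr[v_i^\kappa>\tau]\le\sum_{i,\kappa}r_i^\kappa/\tau\le m/\tau$. The total is at most $m^2\gamma/\tau=\eps$.
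\item Each counter is a martingale of total variance at most $\sum_i2\tau a_i^\kappa\le22\tau$. So case~1 occurs with probability at most $22m\tau/\beta^2$. It loses at most $m+1$, by Lemma~\ref{lem:pass}. The total is at most $44\eps$.
\item The counters are refunded once, at a cost of at most $2\beta m=2\eps$.
\end{itemize}
The revenue is at least $1-49\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{One Bidder}

\begin{theorem}\label{thm:lower}
Let $N\ge2$, and let the values of a single bidder be independent and uniform on $\{1,2\}$. For all $k$ sufficiently large in terms of $N$, every $N$-state mechanism earns at most $\big(1-\frac{\ln N}{150N}\big)\OPT$.
\end{theorem}
\begin{proof}
Suppose a mechanism earns $(3/2-\delta)k$. Let $c_i$ be the continuation utility at the random state of period $i$, and let $X_i$ be the probability with which that state allocates to value $1$. Revenue is surplus minus $c_1$, so
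\begin{equation}\label{eq:loss}
c_1\le\delta k\qquad\text{and}\qquad\sum_i\E[1-X_i]\le2\delta k .
\end{equation}

Order the states of period $i$ by continuation utility. Lay them out in this order as subintervals of $[0,1]$, with lengths equal to their probabilities. Let $P_i$ be the set of endpoints. For $q\notin P_i$, let $X_i(q)$ be the value of $X_i$ in the state containing $q$. Let $\Lambda_i(q)$ be the integral of the quantile function of $c_i$ over $[0,q]$. Equivalently, it is the least value of $\E[Ac_i]$ over random variables $A\in[0,1]$ with mean $q$.

Suppose $q$ lies a fraction $f$ of the way through a state of probability $\pi$, and put $f'=\min(f,1-f)$. Let $A=1$ on earlier states and $A=0$ on later ones. On the state containing $q$, let $A=f+f'$ if $v_i=1$ and $A=f-f'$ if $v_i=2$. Then $\E[A]=q$. By Lemma~\ref{lem:promise}, in every state $u$ has mean $c_i$, the conditional mean of $c_{i+1}$ is at most $u(v_i)$, and $u(2)-u(1)\ge X_i$. Since $\pi f'=\operatorname{dist}(q,P_i)$,
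\[
\Lambda_{i+1}(q)\le\E[Ac_{i+1}]\le\E[Au(v_i)]\le\Lambda_i(q)-\tfrac12X_i(q)\operatorname{dist}(q,P_i).
\]
We have $\Lambda_1(q)=qc_1$ and $\Lambda_{k+1}=0$. Hence, for almost every $q$,
\begin{equation}\label{eq:lorenz}
\delta k\ \ge\ \frac12\sum_iX_i(q)\,\frac{\operatorname{dist}(q,P_i)}q .
\end{equation}

Integrate \eqref{eq:lorenz} against the measure $dq/q$ on $[N^{-1/2},1]$, which has total mass $L=\frac12\ln N$. Let $\rho=L/(6N)$. Each of the at most $N$ non-zero points of $P_i$ is within $\rho q$ of $q$ on a set of measure at most $\ln\frac{1+\rho}{1-\rho}\le3\rho$. So $\operatorname{dist}(q,P_i)\ge\rho q$ on a set of measure at least $L/2$. The integral of $1-X_i(q)$ is at most $\sqrt N\,\E[1-X_i]$. With \eqref{eq:loss},
\[
\delta kL\ \ge\ \frac\rho2\Big(\frac{kL}2-2\delta k\sqrt N\Big).
\]
As $\rho\sqrt N\le L$, this gives $\delta\ge\rho/8=\ln N/(96N)$. The revenue is thus at most $\frac{3k}2\big(1-\frac{\ln N}{144N}\big)$, while $\OPT\ge(3/2-o(1))k$ by Example~\ref{ex:coin}.
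\end{proof}

\subsection{Several Bidders}

\begin{theorem}\label{thm:lowermulti}
There is $\eps_0>0$ such that for every $m$ there is an instance with $m$ bidders and $2m$ periods on which, for all $\eps\le\eps_0$, earning $(1-\eps)\OPT$ requires $(1/\eps)^{\Omega(m)}$ states.
\end{theorem}
\begin{proof}
Bidder $\kappa$ has values uniform on $[0,1]$ in periods $\kappa$ and $m+\kappa$, and value zero in all other periods.

First consider one such bidder alone. In his second active period, the price $1-y$ gives utility $y^2/2$ and surplus $y-y^2/2$. Monotone allocations are mixtures of thresholds, so the largest surplus compatible with promise $c$ is $\varphi(c\wedge\frac12)$, where $\varphi(c)=\sqrt{2c}-c$. Note that $\varphi''\le-1$ on $(0,\frac12]$. With $t$ his first value, his optimal revenue $V_1$ is the maximum of
\[
F(x,u,C)=\E[tx(t)-u(t)+\varphi(C)].
\]
Here $x$ is a monotone allocation, $u=u(0)+\int_0^tx$, and $C\in[0,\frac12]$ is a random variable with $\E[C\mid t]\le u(t)$. By Helly's theorem there is a maximizer $(x^*,u^*,C^*)$, and we can take $C^*=u^*(t)\wedge\frac12$. Averaging any feasible triple with the maximizer and using $\varphi''\le-1$ gives
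\begin{equation}\label{eq:growth}
\E[(C-C^*)^2]\le4\big(V_1-F(x,u,C)\big).
\end{equation}

Posted prices and the total surplus show that $\frac12\le V_1\le1$. If $u^*(0)\ge\frac12$, then $F\le\frac14$ by \eqref{eq:static}. If $u^*$ is constant on $[0,1]$, then $F\le\max_c(\varphi(c)-c)=\frac14$. Neither is possible. Since $u^*$ is convex, there are therefore an interval $K\subseteq[0,1]$ of length $\lambda>0$ and a number $\alpha>0$ such that, on $K$, $u^*<\frac12$ and $u^*$ has slope at least $\alpha$. These are absolute constants.

The $m$ bidders never compete, so $\OPT\ge mV_1$. Take an $N$-state mechanism with revenue at least $(1-\eps)\OPT$, and let $s$ be its state in period $m+1$. Let $t_\kappa$ be the first non-trivial value of bidder $\kappa$, and let $C_\kappa$ be his continuation utility at $s$, capped at $\frac12$. Average his allocation and total interim utility in period $\kappa$ over everything except $t_\kappa$. His continuation utility is a supermartingale, so this yields a feasible triple $(x_\kappa,u_\kappa,C_\kappa)$ whose value $F$ is at least his expected total payment. By \eqref{eq:growth}, the errors $D_\kappa=\E[(C_\kappa-C^*(t_\kappa))^2]$ satisfy $\sum_\kappa D_\kappa\le4\eps m$.

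Given $t_\kappa\in K$, we can estimate $t_\kappa$ from $s$ by projecting $C_\kappa$ onto $u^*(K)$ and inverting $u^*$. The mean squared error is at most $D_\kappa/(\alpha^2\lambda)$. A variable with second moment $D$ has differential entropy at most $\frac12\ln(2\pi eD)$ \cite{CT}. So the mutual information satisfies
\[
I(s;t_\kappa)\ \ge\ \lambda\,I(s;t_\kappa\mid t_\kappa\in K)\ \ge\ \frac\lambda2\ln\frac{\alpha^2\lambda^3}{2\pi eD_\kappa}.
\]
By the independence of the $t_\kappa$ and Jensen's inequality,
\[
\ln N\ \ge\ \sum_\kappa I(s;t_\kappa)\ \ge\ \frac{\lambda m}2\ln\frac{\alpha^2\lambda^3}{8\pi e\,\eps}.\qedhere
\]
\end{proof}

The upper and lower bounds of $O(m\log(m/\eps))$ and $\Omega(m\log(1/\eps))$ bits match when $\eps\le\min(\eps_0,1/m)$. We do not know whether the factor $\log m$ is needed for constant $\eps$.

\subsection{Deterministic Updates}\label{sec:det}

\begin{theorem}
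For one bidder, an $N$-state mechanism whose next state is a deterministic function of the period, the state and the report earns at most $(N+1)\sum_ir_i$.
\end{theorem}
\begin{proof}
Fix a state in period $i$ and consider the payment \eqref{eq:pay}. Its first term has mean at most $r_i$. Its second term takes at most $N$ values, and by \eqref{eq:promise} it can equal $y$ only when $v_i\ge y$. Each value $y>0$ therefore contributes at most $y\Pr[v_i\ge y]\le r_i$ to the mean.
\end{proof}

The ratio $\OPT/\sum_ir_i$ is unbounded over two-period instances with independent values \cite{PPPR}. So with deterministic updates, no fixed number of states guarantees a constant fraction of $\OPT$.

\end{document}
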